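# Short Proofs for Sequence Independent Lifting in Mixed 0-1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the lifting theory of Gu, Nemhauser, and Savelsbergh for mixed 0-1 programs in which the linking constraints are nonnegative and variables are lifted from zero. Their general theorem, that superadditivity makes lifting sequence independent, follows from one chain of inequalities. The difficult part of the theory is the theorem that their function for minimal knapsack covers is superadditive, nondominated, and maximal. We prove it by passing from the function to an inverse, which is a linear term plus a partial sum of a nonincreasing sequence. Two comparisons of partial sums then replace the original analysis of seven cases. The same inverse gives superadditivity for flow covers of a single node with only outflow arcs.

## 1 Introduction

Lifting extends an inequality that is valid when some variables are fixed at zero to one that is valid when they are free. The coefficients normally depend on the order in which the variables are released. Wolsey [1977] showed for 0-1 programs that this dependence disappears when the lifting function is superadditive.

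Gu, Nemhauser, and Savelsbergh [2000], henceforth GNS, proved two central results. The first (their Theorems 2 and 3) extends Wolsey's principle to blocks of variables in mixed 0-1 programs with nonnegative linking constraints, and allows a superadditive lower bound in place of the lifting function. The second (their Theorem 5) supplies such a bound for minimal knapsack covers and shows that it is nondominated and maximal. From it they strengthen the lifting theorem of Balas [1975]. We prove both central results in full, without using any of their lemmas or propositions.

GNS obtain the first result by induction on the blocks. Atamtürk [2004] extended it to general integer variables. Richard and Tawarmalani [2010] developed a framework for nonlinear programs that also yields short proofs of lifting results. It is now standard to verify a lifted inequality by applying superadditivity to all lifted variables at once; see, for example, Li, Wang, Chen, and Dai [2026, Section 3.3]. Our proof is this argument with one extra summand, which gives sequence independence along with validity. It is shorter than the proof of GNS, but we do not claim that it improves on the standard argument.

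Our contribution concerns the second result, where the work lies. GNS prove superadditivity of an auxiliary piecewise linear function by locating $z_1$, $z_2$, and $z_1+z_2$ among its pieces, which takes seven cases. Prasad, Vitercik, Balcan, and Sandholm [2024] correct a generalization suggested by GNS, and their proof closely follows the same analysis. We know of no simpler proof in the literature.

We instead ask how much weight is needed to earn a coefficient $\tau$. Apart from a cap imposed by the exact lifting function, the answer is

$$\rho\tau+\delta_1+\cdots+\delta_{\lceil\tau\rceil},\qquad \delta_1\ge\delta_2\ge\cdots\ge0 .$$

This expression is visibly subadditive, and one further inequality deals with the cap. The principle that inversion exchanges subadditivity and superadditivity is known; see Østerdal [2006]. What appears to be new is its use with this formula and the treatment of the cap.

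Section 2 fixes notation. Section 3 contains the inequalities for partial sums and the general theorem. Section 4 proves the theorem on minimal covers. Section 5 applies the same method to flow covers with only outflow arcs.

## 2 Lifting

Let $C_0,\dots,C_t$ partition the index set $N$ of the variables, let $I\subseteq N$ index the binary variables, and write $x^k=(x_j)_{j\in C_k}$. Block $k$ has its own constraints

$$Y_k=\Big\{x^k\in R_+^{|C_k|}:\ \sum_{j\in C_k}w_jx_j\le r_k,\ \ x_j\in\{0,1\}\text{ for }j\in I\cap C_k\Big\}.$$

The vectors $w_j$ are arbitrary and $r_k\ge0$, so $0\in Y_k$. The blocks are linked by columns $a_j\in R^m_+$ and a right-hand side $d\in R^m_+$. Put $A_kx^k=\sum_{j\in C_k}a_jx_j$ and

$$X^i=\Big\{(x^0,\dots,x^i)\in Y_0\times\cdots\times Y_i:\ \sum_{k=0}^iA_kx^k\le d\Big\},\qquad X=X^t .$$

We are given an inequality $\alpha^0x^0\le\beta$ that is valid for $X^0$. Step $i$ of the lifting process chooses a row vector $\alpha^i$ so that

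$$\sum_{k=0}^i\alpha^kx^k\le\beta \tag{1}$$

is valid for $X^i$. For $z\in Z=[0,d]$ and $i=1,\dots,t$, define

$$h_i(z)=\sup\{\alpha^ix^i:\ A_ix^i=z,\ x^i\in Y_i\},$$

$$f_i(z)=\inf\Big\{\beta-\sum_{k=0}^{i-1}\alpha^kx^k:\ \sum_{k=0}^{i-1}A_kx^k\le d-z,\ \ x^k\in Y_k\text{ for }k<i\Big\}, \tag{2}$$

with $\sup\emptyset=-\infty$. The *lifting function* is $f=f_1$. It is nondecreasing and satisfies $0\le f\le\beta$. Inequalities between functions are understood pointwise on $Z$.

**Proposition 1** *Inequality (1) is valid for $X^i$ if and only if $h_i\le f_i$. Moreover, $f_i\le f$.*

**Proof.** For the first claim, group the points of $X^i$ by the value $z=A_ix^i\in Z$. For the second, set $x^1,\dots,x^{i-1}$ to zero in (2). □

## 3 Sequence independent lifting

### 3.1 Subadditive functions

Given $\rho\ge0$ and $\delta_1\ge\delta_2\ge\cdots\ge0$, let $D(0)=0$, $D(h)=\delta_1+\cdots+\delta_h$, and

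$$L(\tau)=\rho\tau+D(\lceil\tau\rceil)\qquad\text{for }\tau\ge0. \tag{3}$$

**Lemma 1** *Let $\sigma,\tau\ge0$.*

**i** *$L(\sigma)+L(\tau)\ge L(\sigma+\tau)$.*

**ii** *If $\sigma,\tau>0$ and $q$ is an integer with $0\le q<\sigma+\tau$, then*

$$L(\sigma)+L(\tau)\ge L(q)+\delta_1+\rho(\sigma+\tau-q).$$

**Proof.** Let $h=\lceil\sigma\rceil$ and $k=\lceil\tau\rceil$. Since $\lceil\sigma+\tau\rceil\le h+k$,

$$D(\lceil\sigma+\tau\rceil)\le D(k)+(\delta_{k+1}+\cdots+\delta_{k+h})\le D(k)+D(h).$$

In **ii** we have $h,k\ge1$ and $q\le h+k-1$, so

$$D(q)\le D(k)+(\delta_{k+1}+\cdots+\delta_{k+h-1})\le D(k)+D(h)-\delta_1 .$$

Adding $\rho(\sigma+\tau)$ to these inequalities gives the two claims. □

### 3.2 Lifting

We use the terminology of GNS.

**Definition.** A bounded function $g:Z\to R$ is *superadditive* if $g(z_1)+g(z_2)\le g(z_1+z_2)$ whenever $z_1,z_2,z_1+z_2\in Z$. If also $g\le f$, it is a *superadditive valid lifting function*. Lifting is *sequence independent* if $f_i=f$ at every step, for every order of the blocks $C_1,\dots,C_t$.

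**Theorem 1** (GNS, Theorems 2 and 3) *In the setting of Section 2, the following hold.*

**i** *If $f$ is superadditive, then lifting is sequence independent.*

**ii** *If $g$ is a superadditive valid lifting function and $h_k\le g$ for $k=1,\dots,t$, then $\sum_{k=0}^t\alpha^kx^k\le\beta$ is valid for $X$.*

**Proof.** Let $g\le f$ be superadditive, with $h_k\le g$ for $1\le k<i$. Take $z\in Z$ and any feasible point of (2), and put $z_k=A_kx^k$. These vectors are nonnegative, and $z+z_1+\cdots+z_{i-1}\le d-z_0$. Thus all partial sums lie in $Z$, and

$$\beta-\alpha^0x^0\ \ge\ f\Big(z+\sum_{k=1}^{i-1}z_k\Big)\ \ge\ g(z)+\sum_{k=1}^{i-1}g(z_k)\ \ge\ g(z)+\sum_{k=1}^{i-1}\alpha^kx^k .$$

Hence $f_i\ge g$. Both parts now follow from Proposition 1. In **i**, every step has $h_k\le f_k\le f$, so we may take $g=f$ and obtain $f_i=f$. In **ii**, we obtain $h_t\le g\le f_t$. □

**Definition.** A superadditive valid lifting function $g$ is *nondominated* if it is the only superadditive function between $g$ and $f$. Let $E$ be the set of $z\in Z$ at which $f_i(z)=f(z)$ for all $i$, whichever blocks are adjoined to $C_0$ and in whichever order they are lifted. The function $g$ is *maximal* if $g=f$ on $E$.

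Here, as in Section 2, the adjoined columns may be any nonnegative real vectors. One condition implies both properties.

**Proposition 2** *Let $g$ be a superadditive valid lifting function. Suppose that for every $z$ with $g(z)<f(z)$ there is a $z'\in Z$ such that $z+z'\in Z$ and*

$$g(z)+g(z')=f(z+z').$$

*Then $g$ is nondominated and maximal.*

**Proof.** Let $g(z)<f(z)$. If $g'$ is superadditive and $g\le g'\le f$, then

$$g'(z)\le g'(z+z')-g'(z')\le f(z+z')-g(z')=g(z).$$

So $g'=g$. For maximality, lift first a single binary variable with column $z'$, giving it its largest valid coefficient $f(z')$. Setting this variable to 1 in (2) yields

$$f_2(z)\le f(z+z')-f(z')\le f(z+z')-g(z')=g(z)<f(z).$$

So $z\notin E$. □

## 4 Lifted knapsack cover inequalities

Consider a 0-1 knapsack constraint $\sum_{j\in N}a_jx_j\le b$ with $0<a_j\le b$. Let $C_0=\{1,\dots,r\}$ be a minimal cover, ordered so that $a_1\ge\cdots\ge a_r$. This means that its excess $\lambda=a_1+\cdots+a_r-b$ satisfies $0<\lambda\le a_r$. Note that $r\ge2$. We lift the cover inequality $x_1+\cdots+x_r\le r-1$.

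Let $T_h=a_1+\cdots+a_h-\lambda$ for $h=0,\dots,r$, so that $T_0=-\lambda$ and $T_r=b$. The lightest $r-1-h$ items of the cover fit in capacity $b-z$ exactly when $z\le T_{h+1}$. Therefore, on $Z=[0,b]$,

$$f(z)=h\iff T_h<z\le T_{h+1}\qquad(h=0,\dots,r-1). \tag{4}$$

Put $c=T_1=a_1-\lambda\ge0$. For $h=0,\dots,r-1$, put

$$\rho_h=\max\{0,a_{h+1}-c\},\qquad M_h=T_h+\rho_h,$$

and write $\rho=\rho_1$. Then $\lambda=\rho_0\ge\rho_1\ge\cdots\ge\rho_{r-1}$, $M_0=0$, and

$$T_{h+1}-M_h=a_{h+1}-\rho_h=\min\{a_{h+1},c\}. \tag{5}$$

This difference lies in $[0,c]$, and it equals $c$ when $\rho_h>0$. The function of GNS is

$$g(z)=\begin{cases}h-(M_h-z)/\rho&\text{if }T_h<z\le M_h\text{ for some }h\in\{1,\dots,r-1\},\\ f(z)&\text{otherwise.}\end{cases}$$

If $\rho=0$, the intervals in the first line are empty and $g=f$.

**Theorem 2** (GNS, Theorem 5) *For every minimal cover, $g$ is a superadditive valid lifting function on $[0,b]$, and it is nondominated and maximal.*

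**Proof.**

1\. *Inversion.* For $h=1,\dots,r-1$, let

$$\delta_h=M_h-M_{h-1}-\rho=\min\{a_h,c\}+\rho_h-\rho ,$$

where the second equality is (5). Let $\delta_h=0$ for $h\ge r$. The last expression equals $c$ at $h=1$ and is nonincreasing in $h$. By (5), it is at least $a_{h+1}-\rho\ge\lambda-\rho\ge0$. So Lemma 1 applies to the function $L$ of (3), and $L(h)=M_h$ for $h=0,\dots,r-1$. We claim that

$$g(z)=\max\{\tau\in[0,f(z)]:\ L(\tau)\le z\}. \tag{6}$$

Let $h=f(z)$. If $z\ge M_h$, both sides equal $h$. Otherwise $h\ge1$ and $0<M_h-z<\rho_h\le\rho$. Since $L(\tau)=M_h-\rho(h-\tau)$ on $(h-1,h]$, the maximum is then $h-(M_h-z)/\rho$. This proves (6). In particular, $0\le g\le f$.

2\. *Superadditivity.* Let $z_1,z_2,z_1+z_2\in Z$, and put $\sigma=g(z_1)$, $\tau=g(z_2)$, and $q=f(z_1+z_2)$. By Lemma 1(i) and (6),

$$L(\sigma+\tau)\le L(\sigma)+L(\tau)\le z_1+z_2 .$$

So (6) gives $g(z_1+z_2)\ge\sigma+\tau$, provided that $\sigma+\tau\le q$.

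Suppose instead that $\sigma+\tau>q$. Since $f$ is nondecreasing, neither $\sigma$ nor $\tau$ exceeds $q$, so both are positive. Lemma 1(ii) and (5) give

$$z_1+z_2\ \ge\ L(\sigma)+L(\tau)\ \ge\ M_q+c+\rho(\sigma+\tau-q)\ \ge\ T_{q+1}.$$

If $\rho>0$, the last inequality is strict. If $\rho=0$, the first is strict, because then $\sigma=f(z_1)\ge1$ and $L(\sigma)=T_\sigma<z_1$. Thus $z_1+z_2>T_{q+1}$, contrary to (4).

3\. *Nondominance and maximality.* Suppose that $g(z)<f(z)=h$. Then $z=M_h-e$ with $0<e<\rho_h\le\rho$, and $g(z)=h-e/\rho$. Take $z'=c+e$, which is also the point used by GNS. Since $T_1<z'<M_1$, we have $g(z')=e/\rho$. By (5), $z+z'=T_{h+1}\le b$. Hence $g(z)+g(z')=h=f(z+z')$, and Proposition 2 applies. □

The proof does not need integral data. When the data and $z$ are integral, so is the weight $z'$ in step 3. Theorems 1 and 2 together show that

$$\sum_{j\in C_0}x_j+\sum_{j\in N\setminus C_0}g(a_j)x_j\le r-1$$

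is valid for the knapsack set.

**Example.** GNS consider the cover with weights $8,7,6,4$ and $b=22$. Here $\lambda=3$, $\rho=2$, and $(\delta_1,\delta_2,\delta_3)=(5,4,3)$. So $L(\tau)$ equals $2\tau+5$, $2\tau+9$, and $2\tau+12$ on $(0,1]$, $(1,2]$, and $(2,3]$, respectively. From $L(1/2)=6$ and $f(6)=1$ we read off $g(6)=1/2$. The cap in (6) cannot be dropped, since $L(3/2)=12$ while $g(12)=f(12)=1$.

## 5 Lifted flow cover inequalities

For flow covers no cap is needed, and the inverse can be read directly from the optimization problem that defines $f$. Consider a single node with supply $d$ and outflow arcs of capacities $m_j>0$:

$$X=\Big\{(x,y)\in R_+^n\times\{0,1\}^n:\ \sum_{j=1}^nx_j\le d,\ \ x_j\le m_jy_j\text{ for all }j\Big\}.$$

Write $m(K)=\sum_{j\in K}m_j$. Let $S$ be a flow cover, that is, $\lambda=m(S)-d>0$. Let $S^+=\{j\in S:m_j>\lambda\}=\{1,\dots,r\}$, with $m_1\ge\cdots\ge m_r$. The variables of $S$ form the initial block, and each remaining pair $(x_j,y_j)$ forms a block of its own. The flow cover inequality is

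$$0\le d-\sum_{j\in S}x_j-\sum_{j\in S^+}(m_j-\lambda)(1-y_j). \tag{7}$$

Define $L$ by (3), with $\rho=\lambda$, $\delta_j=m_j-\lambda$ for $j\le r$, and $\delta_j=0$ for $j>r$.

**Theorem 3** (GNS, Theorems 7 and 8, in inverse form) *The lifting function of (7) satisfies*

$$f(z)\ge\lambda\tau\iff z\ge L(\tau)\qquad(z\in[0,d],\ \tau\ge0), \tag{8}$$

*and it is superadditive on $[0,d]$.*

**Proof.** In computing $f(z)$, we may keep the arcs of $S\setminus S^+$ open. If $K\subseteq S^+$ is the set of closed arcs, the largest possible flow is $\min\{d-z,\ d+\lambda-m(K)\}$. Substituting it in (7) gives

$$f(z)=\min_{K\subseteq S^+}\ \max\Big\{z-\sum_{j\in K}\delta_j,\ \ \lambda(|K|-1)\Big\}.$$

Thus $f(z)\ge\lambda\tau$ exactly when $z\ge\lambda\tau+\sum_{j\in K}\delta_j$ for every $K$ with $|K|-1<\tau$, that is, with $|K|\le\lceil\tau\rceil$. The largest of these sums is $D(\lceil\tau\rceil)$, which proves (8).

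Taking $\tau=0$ shows that $f\ge0$. Given $z_1,z_2,z_1+z_2\in[0,d]$, write $f(z_1)=\lambda\sigma$ and $f(z_2)=\lambda\tau$. By (8) and Lemma 1(i),

$$z_1+z_2\ge L(\sigma)+L(\tau)\ge L(\sigma+\tau).$$

Applying (8) again gives $f(z_1+z_2)\ge f(z_1)+f(z_2)$. □

By Theorem 1, the lifting of (7) is sequence independent.
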